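# How simple are the corner bounds for the stable set problem? Short proofs from a three-colouring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols, Michini and Nannicini proved four theorems on the strength of the corner relaxation, and of three related relaxations, for the edge formulation of the maximum stable set problem. We give short, self-contained proofs of all four. The main tool is a three-colouring of the graph of nonbasic edges, which replaces the linear descriptions of the corner polyhedron and of the intersection closure. The proofs also show that the connectivity assumption in the first theorem can be dropped.

*Keywords:* Stable set, corner relaxation, intersection closure, colouring

## 1. Motivation

Take an integer program in standard form and a basis of its linear programming (LP) relaxation. If the basic variables are allowed to be negative, the integer solutions span Gomory's *corner polyhedron* [1]. Many cutting planes used in practice are valid for this polyhedron, so one would like to know how good a bound it gives.

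Fischetti and Monaci [2] examined this question by experiment. Cornuéjols, Michini and Nannicini [3] gave exact answers for the edge formulation of the stable set problem. Their proofs have three main ingredients:

- a reduction to the case where every coordinate of the LP optimum equals $\frac12$, using results of Nemhauser and Trotter [4];
- the linear descriptions of the corner polyhedra and of their intersection, due to Campêlo and Cornuéjols [5];
- an analysis of balanced unicyclic graphs and of the trees obtained by deleting an edge of the cycle.

In this paper we prove the main results of [3] without these ingredients. We delete a *vertex* from each cycle of nonbasic edges and two-colour what remains. This produces three integer points of the corner polyhedron. The first point, the average of the first two, and the average of all three give the lower bounds needed for three of the relaxations. The upper bounds come from adding inequalities and rounding down. The fourth relaxation, the strict corner, needs a single substitution. Beyond this, the four proofs use only elementary LP theory.

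Several ideas come from earlier work. The graph structure of the bases is described in [5]. The two averaged points, the summation of triangle inequalities and the extremal example all appear in [3], where the points are checked against the linear descriptions. In Section 5 we use an alternating tree of Edmonds [6]; for the connection between matchings and odd cycles of fractional matchings, see Balas [7]. The closest later work that we know is by Conforti, Fiorini, Huynh, Joret and Weltge [8, Propositions 11 and 12]. They show that the integer hull of the edge constraints has only 0-1 vertices, which gives a short proof of the strict corner theorem in the all-$\frac12$ case. Our argument treats every LP optimum directly and does not examine that hull.

## 2. Main Results

Let $G=(V,E)$ be a simple graph with $n$ vertices, none of them isolated, so that the LP below is bounded. For $U\subseteq V$, write $x(U)=\sum_{v\in U}x_v$ and let $\chi^U$ be the incidence vector of $U$. The polytope $LP(G)$ is defined by

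$$x_u+x_v\le 1\quad (uv\in E),\qquad\qquad -x_v\le 0\quad (v\in V). \tag{1}$$

Its integer points are the incidence vectors of stable sets. We denote the maximum size of a stable set by $z_{\rm STAB}$.

Bases refer to the standard form of (1), with slack variables $y_{uv}=1-x_u-x_v$. Since $x$ determines $y$, we view all polyhedra in $\mathbb R^V$. A basis is *optimal* if it is feasible and its reduced costs for maximizing $x(V)$ are nonpositive.

As in [3], fix a $\{0,\frac12,1\}$-valued maximizer $x^*$ of $x(V)$ over $LP(G)$. Every basic optimal solution is of this kind [4]. In statements about a basis associated with $x^*$, it is understood that $x^*$ is basic. Put

$$P=\{v: x^*_v=1\},\qquad Q=\{v:x^*_v=\tfrac12\},\qquad p=|P|,\qquad q=|Q|.$$

We consider four relaxations.

- ${\rm corner}(B)$ is the convex hull of the integer points at which all variables outside the basis $B$ are nonnegative.
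- ${\rm strict}(x^*)$ is the convex hull of the integer points at which all variables that vanish at $x^*$, slacks included, are nonnegative.
- ${\rm int}(\mathcal B)$, the *intersection closure*, is the intersection of ${\rm corner}(B)$ over all bases, feasible or not.
- ${\rm LP}\cap{\rm corner}(B)$ is the intersection of $LP(G)$ and ${\rm corner}(B)$.

For each relaxation $R$, let $z_R$ be the maximum of $x(V)$ over $R$. The next four statements are Theorems 2.1–2.4 of [3], except that the first is stated there only for connected $G[Q]$.

**Theorem 2.1.** *Suppose that some matching of $G[Q]$ misses at most one vertex of $Q$. Then $z_{{\rm corner}(B)}=p+\lfloor q/2\rfloor$ for some optimal basis $B$ associated with $x^*$.*

**Theorem 2.2.** *The strict corner bound is exact: $z_{{\rm strict}(x^*)}=z_{\rm STAB}$.*

**Theorem 2.3.** *Suppose that $Q$ has a partition into cliques, each with at least three vertices. Then $z_{{\rm int}(\mathcal B)}=p+q/3$. If these cliques are all triangles, then also $z_{{\rm corner}(B)}=p+q/3$ for some optimal basis $B$ associated with $x^*$.*

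**Theorem 2.4.** *Every optimal basis $B$ associated with $x^*$ satisfies*
$$z_{{\rm corner}(B)}-z_{{\rm LP}\cap{\rm corner}(B)}\le q/8 .$$
*Equality holds for a suitable optimal basis when $G=K_{4t}$ with $t\ge2$.*

## 3. Three points of the corner polyhedron

We first express bases in terms of the constraints (1), identifying each edge with its constraint. For a set $N$ of constraints, let $K(N)$ be the set of real vectors satisfying them. We say that $N$ *implies* an inequality if the inequality holds on $K(N)$. We call $N$ *independent* if its coefficient vectors are linearly independent.

Each variable of the standard form is the slack of one constraint in (1). Hence bases $B$ correspond to independent sets $N_B$ of $n$ constraints, namely those whose slacks are nonbasic. Let $N^*$ be the set of constraints tight at $x^*$. Then

$${\rm corner}(B)={\rm conv}\big(K(N_B)\cap\mathbb Z^V\big),\qquad {\rm strict}(x^*)={\rm conv}\big(K(N^*)\cap\mathbb Z^V\big).$$

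A basis $B$ is associated with $x^*$ exactly when $N_B\subseteq N^*$. Such a basis is optimal exactly when $N_B$ implies $x(V)\le x^*(V)$, because on $K(N_B)$ the nonbasic variables take arbitrary nonnegative values.

A tree together with an edge closing an odd cycle is independent. Indeed, the equations $d_u+d_v=0$ on its edges form a square system, and they force $d=0$ on the cycle and then on the whole tree. Also, a union of independent sets involving disjoint sets of vertices is independent.

For a basis $B$, let $H_B$ be the graph on $Q$ formed by the edges of $G[Q]$ that belong to $N_B$. We identify its components with their vertex sets.

**Lemma 3.1.** *For every basis $B$, feasible or not, $Q$ can be partitioned into possibly empty sets $S_1,S_2,S_3$ such that:*

(i) *the points $x^i=\chi^{P\cup S_i}$, $i=1,2,3$, belong to ${\rm corner}(B)$;*

(ii) *every component $C$ of $H_B$ satisfies $|S_3\cap C|=1$ and $|S_1\cap C|\ge\lfloor |C|/2\rfloor$.*

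*Proof.* By independence, a component $C$ has at most $|C|$ edges, and so at most one cycle. Put one vertex of $C$ in $S_3$, choosing it on the cycle if there is one. The rest of $C$ is a forest. Two-colour it, and put the larger class in $S_1$ and the other in $S_2$. Since $\lceil(|C|-1)/2\rceil=\lfloor |C|/2\rfloor$, we obtain (ii).

Feasibility of $x^*$ shows that no edge of $G$ joins $P$ to $P\cup Q$. Thus $P\cup S_i$ contains no edge of $N_B$, which gives (i). $\square$

## 4. Two properties of the tight constraints

Every edge of $G[Q]$ belongs to $N^*$, and no other constraint of $N^*$ involves a vertex of $Q$. Moreover, $N^*$ implies $x(V)\le x^*(V)$, since removing constraints that are not tight preserves optimality.

**Lemma 4.1.** *Let $N\subseteq N^*$ imply $x(V)\le x^*(V)$, and suppose that no edge of $N$ has exactly one end in $U\subseteq V$. Then the constraints of $N$ inside $U$ imply $x(U)\le x^*(U)$.*

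*Proof.* If $x$ satisfies these constraints, then the vector equal to $x$ on $U$ and to $x^*$ elsewhere lies in $K(N)$. $\square$

Apply this to $N=N^*$ and $U=V\setminus Q$. By LP duality and Carathéodory's theorem, $\chi^{V\setminus Q}$ is a nonnegative combination of the coefficient vectors of an independent set $F_0\subseteq N^*$ inside $V\setminus Q$. We fix such a set. Its constraints are tight at $x^*$, so

$$F_0\ \text{ implies }\ x(V\setminus Q)\le p. \tag{2}$$

**Lemma 4.2.** *Let $x^*$ be basic, and let $F$ be an independent set of edge constraints of $G[Q]$ that implies $x(Q)\le q/2$. Then $F\subseteq N_B$ for some optimal basis $B$ associated with $x^*$.*

*Proof.* The set $F_0\cup F\subseteq N^*$ is independent and implies $x(V)\le p+q/2=x^*(V)$. Since $x^*$ is basic, $N^*$ has rank $n$. Extend $F_0\cup F$ to $n$ independent constraints of $N^*$. $\square$

## 5. The bound from the corner relaxation

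The following formula is Theorem 5.1 of [3], without the assumption $Q=V$.

**Theorem 5.1.** *If $B$ is an optimal basis associated with $x^*$, then*
$$z_{{\rm corner}(B)}=p+\sum_C\left\lfloor |C|/2\right\rfloor,$$
*where $C$ runs over the components of $H_B$.*

*Proof.* By Lemma 4.1, every integer point of $K(N_B)$ satisfies $x(V\setminus Q)\le p$ and $x(C)\le\lfloor |C|/2\rfloor$ for each $C$. The point $x^1$ of Lemma 3.1 attains all these bounds. $\square$

For Theorem 2.1 it remains to make a given matching nonbasic.

*Proof of Theorem 2.1.* Let $M$ be the matching. It suffices to find a set $F\supseteq M$ as in Lemma 4.2. The resulting graph $H_B$ then contains $M$, so it has at most one component of odd order, and Theorem 5.1 gives the value $p+\lfloor q/2\rfloor$. If $M$ is perfect, take $F=M$.

Suppose that $M$ misses $r\in Q$. Grow a tree $T$ from the single vertex $r$, which we call *outer*. While some outer vertex $s$ has a neighbour $a\in Q$ outside $T$, add the edge $sa$ and the edge $ab\in M$, and call $a$ *inner* and $b$ *outer*. The vertex $b$ is new because no edge of $M$ ever leaves $T$. At the end, the sets $O$ and $I$ of outer and inner vertices satisfy $|O|=|I|+1$, and every neighbour of $O$ in $Q$ lies in $O\cup I$.

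If $O$ were stable, $x^*+\frac12(\chi^O-\chi^I)$ would be feasible and better than $x^*$. So two outer vertices $u,w$ are adjacent. Let
$$F=M\cup E(T)\cup\{uw\}.$$
The components of $F$ are $T+uw$, whose cycle is odd, and single edges of $M$. Hence $F$ is independent.

Let $x\in K(F)$. Since $x_u+x_w\le1$, we may assume that $x_u\le\frac12$. Switching $M$ along the path of $T$ from $r$ to $u$ gives a perfect matching of $Q\setminus\{u\}$ contained in $F$. Therefore $x(Q)\le\frac12+\frac{q-1}2=\frac q2$. $\square$

The next two remarks are not needed for the main results.

**Remark 5.1.** The alternating tree ensures that the edge closing the cycle is a suitable one. The proof of [3, Lemma 5.7] takes an edge within the larger side of a spanning tree containing $M$, but not every such edge works. In $K_5$, take $M=\{23,45\}$ and the tree $\{12,23,24,45\}$. Adding $34$ leaves $\{1,3,5\}$ stable, so the resulting basis is not optimal.

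**Remark 5.2.** The converse of Theorem 2.1, included in [3, Theorem 5.2], also follows. If $B$ is as in Theorem 5.1 and has value $p+\lfloor q/2\rfloor$, then $H_B$ has at most one component of odd order. By Lemma 4.1 and duality, each component $C$ carries nonnegative edge weights summing to 1 at every vertex. If $C$ has a cycle, delete an edge of weight at most $\frac12$ from it. We obtain a tree with a fractional matching of weight at least $(|C|-1)/2$. In a bipartite graph the matching number equals the fractional matching number, so $C$ has a matching of size $\lfloor |C|/2\rfloor$. Together these matchings miss at most one vertex of $Q$.

## 6. The bound from the intersection closure

*Proof of Theorem 2.3.* For every basis $B$, the three points of Lemma 3.1 have the same average,
$$\tfrac13(x^1+x^2+x^3)=\chi^P+\tfrac13\chi^Q .$$
This point therefore belongs to ${\rm int}(\mathcal B)$, and $z_{{\rm int}(\mathcal B)}\ge p+q/3$.

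Conversely, let $x\in{\rm int}(\mathcal B)$. System (1) has rank $n$, so every independent set of constraints is contained in some $N_B$. Applied to $F_0$, this gives $x(V\setminus Q)\le p$ by (2). Applied to the edges of a triangle $\Delta$, it gives $x(\Delta)\le\lfloor 3/2\rfloor=1$. Averaging over all triangles in a clique $W$ with $|W|\geq 3$, we get $x(W)\le |W|/3$. Summing over the partition yields $x(V)\le p+q/3$.

Finally, suppose that the partition consists of triangles. Their $q$ edges are independent and imply $x(Q)\le q/2$, so Lemma 4.2 gives an optimal basis $B$ for which $H_B$ contains them. By independence, $H_B$ has no further edge. Theorem 5.1 now gives $z_{{\rm corner}(B)}=p+q/3$. $\square$

## 7. The bound from the strict corner relaxation

*Proof of Theorem 2.2.* Clearly $z_{{\rm strict}(x^*)}\ge z_{\rm STAB}$. For the reverse inequality, let $x$ be an integer point of $K(N^*)$ and define
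$$S=P\cup\{v\in Q: x_v\ge1\},\qquad x'=x-\chi^S+x^* .$$
The set $S$ is stable, because $x$ satisfies all edge constraints of $G[Q]$ and no edge joins $P$ to $P\cup Q$.

We check that $x'\in K(N^*)$. If $x^*_v=0$, then $x'_v=x_v\ge0$. If a tight edge $uv$ meets $S$, then $x'_u+x'_v=x_u+x_v\le1$. If it misses $S$, then both its ends lie in $Q\setminus S$, so $x_u,x_v\le0$ and $x'_u+x'_v\le1$.

It follows that $x'(V)\le x^*(V)$, that is, $x(V)\le|S|\le z_{\rm STAB}$. $\square$

The same proof applies to an optimal solution $x^*$ that is not half-integral, if $P$ is taken to be $\{v:x^*_v>\frac12\}$.

## 8. Intersecting the corner polyhedron with the LP relaxation

*Proof of Theorem 2.4.* In the notation of Lemma 3.1, the point
$$\tfrac12(x^1+x^2)=x^*-\tfrac12\chi^{S_3}$$
belongs to ${\rm corner}(B)$. It lies between $0$ and $x^*$, so it also belongs to $LP(G)$. Its value is $p+\sum_C(|C|-1)/2$. By Theorem 5.1,
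$$z_{{\rm corner}(B)}-z_{{\rm LP}\cap{\rm corner}(B)}\le\sum_C\left(\left\lfloor\frac{|C|}2\right\rfloor-\frac{|C|-1}2\right)=\frac{k}2,$$
where $k$ is the number of components of $H_B$ of even order. No component is a pair $\{u,v\}$, since $\chi^{\{u\}}-\chi^{\{v\}}$ would then be orthogonal to all $n$ independent constraints of $N_B$. Hence $k\le q/4$, and the inequality follows.

For equality, let $G=K_{4t}$ with $t\ge2$, and let $x^*=\frac12\chi^V$. Take $t$ vertex-disjoint copies of a triangle with a pendant edge. These $4t$ edges are independent and tight at $x^*$, so they form $N_B$ for a basis $B$ associated with $x^*$. They contain a perfect matching, so $x^*$ and $B$ are optimal. By Theorem 5.1, $z_{{\rm corner}(B)}=2t$.

On ${\rm corner}(B)$, each of the $t$ triangles has weight at most 1. The $t\ge2$ pendant vertices form a clique of $G$. Averaging its edge constraints shows that they have total weight at most $t/2$ on $LP(G)$. Thus $z_{{\rm LP}\cap{\rm corner}(B)}\le 3t/2$, and the difference is at least $t/2=q/8$. $\square$

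**Remark 8.1.** The example is given in [3] without the condition $t\ge2$, which is needed. In $K_4$, take the triangle $123$ and the pendant edge $14$. The incidence vectors of $\{1\}$, $\{2,4\}$ and $\{3,4\}$ lie in ${\rm corner}(B)$, and their average $(\frac13,\frac13,\frac13,\frac23)$ lies in $LP(G)$. The difference is then at most $\frac13<\frac q8$.
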